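# DEPTH IS WORTH AT MOST A LOGARITHM: SLICE RANK AND THE GATE COST OF QUADRATIC MAPS UNDER GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention weights, normalization scales and hidden-unit activations are all *gates*: input-dependent scalars that multiply fixed affine maps. We study how many gates a network needs to approximate a vector-valued quadratic map in mean square under Gaussian inputs. These maps include every matrix–vector product whose matrix is affine in the context. The governing quantity is approximate slice rank. If a network with $Q$ gates in $D$ layers has error $e$, then one layer with $O(\epsilon^{-3}Q\log(2D/\epsilon))$ linear or quadratic gates has error at most $e/(1-\epsilon)$. The constant is absolute. The result holds for every quadratic target and error level, at any width, with unbounded real weights, softmax and LayerNorm. It is informative when the resulting gate count is below both the input and the output dimension. The factor $\log D$ is necessary if gates may be arbitrary functions of the input. If each gate reads an affine function of the current state, as in GLU networks without normalization, depth gives no gain, and we obtain the exact error for Gaussian and spherical inputs. Finally, the quadratic component of any square-integrable gated network is close to low slice rank, relative to the network's norm. This gives lower bounds for nonquadratic targets.

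## 1 INTRODUCTION

Can many layers of routing do the work of one wide context-dependent transformation? Matrix Zonotopic Attention applies a bank of matrices whose coefficients depend on the input (Anonymous, 2027; Zhang & Alanwar, 2026). Its analysis measures an operator by its transformation degrees of freedom (TDOF), the dimension of the span of its variations, and asks how much depth can replace those directions.

Anonymous (2027) gives two exact answers in restricted settings. Directions add across layers when all layer matrices lie in a square-zero algebra. For a scalar quadratic target and one gated layer, the best error is a spectral tail. Neither result covers a general deep network, in which products of layers can span exponentially many directions.

We answer the question for every vector-valued quadratic target under Gaussian inputs, with cost measured in gates. A deep network can be replaced by a single layer with nearly the same error. The number of gates grows only by a factor logarithmic in the depth. The guarantee on the error is multiplicative, so it applies even when the error is a tiny fraction of the target's variance. No dimension, width or weight norm enters the bound.

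The replacement uses two kinds of gates. A linear gate multiplies a matrix applied to the input, as in a matrix bank. A quadratic gate multiplies a fixed vector, as an attention score can. The fewest such terms needed to reach a given error is an approximate *slice rank*. It can be far below TDOF, and it determines the gate budget at every depth, up to the logarithm and a constant factor in the error.

Two further results describe when depth helps. With unrestricted gates, a stack of rotations does save a logarithmic factor on the coordinatewise product. With gates that read affine functions of the state, depth saves nothing. In the second case we extend the Gaussian and spherical curves of Anonymous (2027) to vector outputs and all depths.

The results count gates, which differ from parameters and running time. They constrain networks with few gates relative to the dimensions of the target, such as attention on small sets of high-dimensional tokens.

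## 2 RELATED WORK

**Conditional transformations and attention.** Attention with frozen patterns is linear (Elhage et al., 2021), and its weights can be read as coefficients of a matrix bank (Schug et al., 2025). Our model rests on these observations. Huben & Morris (2023) implement neurons by heads using a constant token, a device we reuse. Hsu (2026) and Rajaraman et al. (2026) prove head lower bounds for one layer and Boolean targets. Chen et al. (2024) treat several layers at bounded precision. Boix-Adsera (2025) shows that a sparse, hard-routed mixture layer cannot approximate the identity on Gaussian inputs. Our bound compares deep and shallow networks on each individual quadratic target, with real-valued gates.

**Quadratic targets.** Strassen (1973) showed that divisions and higher-degree intermediate products do not reduce the number of multiplications needed to compute quadratic forms exactly over an infinite field. Theorem 4.1 is an analogue for approximation with arbitrary nonlinearities, where one gate may multiply a whole vector. Arefin et al. (2026) give exact widths for a single bilinear block on scalar quadratics. Belrose & Rigg (2025) compute Gaussian polynomial projections of given MLPs. The conditioning argument in Theorem 4.4 is classical in the study of adaptive linear measurements (Wasilkowski & Woźniakowski, 1984).

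**Slice rank.** Slice rank is due to Tao (2016). For three-way tensors it is comparable to analytic and geometric rank (Gowers & Wolf, 2011; Kopparty et al., 2020; Cohen & Moshkovitz, 2021; Adiprasito et al., 2021). Those comparisons concern exact ranks. Our scaling lemma adapts the norm minimization of Kempf & Ness (1979) and the idea behind Derksen's (2022) G-stable rank. Yan & Gan (2026) also use scaling, to find the approximate slice rank of large tensor powers.

## 3 GATED STACKS AND QUADRATIC TARGETS

### 3.1 Layers and gates

A *stack* of depth $D$ maps $z_0=x\in\mathbb R^d$ to $g(x)=z_D\in\mathbb R^m$ by

$$z_t=F_{t,0}(z_{t-1})+\sum_{l=1}^{q_t}\alpha_{t,l}(x)\,F_{t,l}(z_{t-1}).\tag{1}$$

The $F_{t,l}$ are fixed affine maps between spaces of any finite dimensions. The gates $\alpha_{t,l}$ are arbitrary measurable functions of the whole input, and $Q=\sum_tq_t$. With $n$ tokens concatenated into the state, each of the following is one layer, including its residual connection.

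| Sublayer | Gates | Count |
|---|---|---|
| Attention with $H$ heads of any dimension | attention weights | $Hn^2$ |
| LayerNorm or RMSNorm | reciprocal scales | $n$ |
| FFN or GLU with $w$ units, any activation | activation values | $nw$ |
| Matrix bank with $L$ directions | context coefficients | $L$ |

Expanding equation 1 gives

$$g(x)=A(\alpha(x))\,x+b(\alpha(x)),\tag{2}$$

where $A$ and $b$ are polynomial maps on $\mathbb R^Q$ of degree at most $D$.

### 3.2 The slice curve

Let $T=(T_1,\dots,T_m)$ be a tuple of real symmetric $d\times d$ matrices. Put $f_T(x)=(x^\top T_ix)_{i\le m}$ and $\|T\|^2=\sum_i\|T_i\|_F^2$. Unless stated otherwise, $X\sim\mathcal N(0,I_d)$, so $f_T(X)$ has total variance $2\|T\|^2$. Define

$$\mathcal E_{Q,D}(T)=\inf_g\mathbb E\|f_T(X)-g(X)\|^2$$

over stacks with at most $Q$ gates and depth at most $D$.

Write $(\Gamma,B)\cdot T$ for the tuple representing $x\mapsto\Gamma f_T(Bx)$, and $P_V$ for the orthogonal projector onto $V$. The *slice curve* is

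$$\mathcal S_r(T)=2\min\big\{\|(P_U,P_V)\cdot T\|^2:\ U\subseteq\mathbb R^m,\ V\subseteq\mathbb R^d,\ \operatorname{codim}U+\operatorname{codim}V\le r\big\}.\tag{3}$$

The least $r$ with $\mathcal S_r(T)=0$ is the symmetric slice rank, which is within a factor of two of the usual slice rank. In general, $\mathcal S_r(T)/2$ is the squared distance from $T$ to the tuples of symmetric slice rank at most $r$.

One layer attains this curve. Take orthonormal bases $(w_l)$ of $V^\perp$ and $(u_l)$ of $U^\perp$. Since $x^\top T_ix-(P_Vx)^\top T_i(P_Vx)=(x-P_Vx)^\top T_i(x+P_Vx)$, there are matrices $M_l$ with

$$f_T(x)=P_Uf_T(P_Vx)+\sum_l(w_l^\top x)\,M_lx+\sum_l\big(u_l^\top f_T(x)\big)\,u_l.\tag{4}$$

Replacing the first term by its mean gives $\mathcal E_{r,1}(T)\le\mathcal S_r(T)$, using only linear and quadratic gates.

The table shows three targets $M(c)v$ with input $x=(c,v)$. Appendix A.1 verifies the entries.

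| Operator $M(c)$, of size $k\times k$ | TDOF | Slice curve |
|---|---|---|
| $ce_1^\top$ | $k$ | $0$ for $r\ge1$ |
| $\operatorname{diag}(c)$ | $k$ | $(k-r)_+$ |
| $c$, an arbitrary matrix | $k^2$ | $k(k-r)_+$ |

## 4 THEORETICAL ANALYSIS

We first compare arbitrary stacks with one layer. We then show how the value of depth depends on what the gates can read.

### 4.1 A deep stack can be replaced by one layer

**Theorem 4.1 (Depth collapse).** There is an absolute constant $C$ with the following property. Let $d,m,Q,D\ge1$ and $0<\epsilon<1$, and let $r\ge C\epsilon^{-3}Q\log(2D/\epsilon)$ be an integer. For every quadratic target under standard Gaussian inputs,

$$\mathcal E_{Q,D}(T)\ \ge\ (1-\epsilon)\,\mathcal S_r(T)\ \ge\ (1-\epsilon)\,\mathcal E_{r,1}(T).\tag{5}$$

Let $R_T(e)$ be the least $r$ with $\mathcal S_r(T)\le e$. Then $R_T(e)$ gates in one layer reach error $e$, and every depth-$D$ stack that reaches error $e$ has $\Omega(R_T(2e)/\log 2D)$ gates.

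The same lower bound applies to a set of $n$ independent standard Gaussian tokens with mean $\mu$ and target $f_T(\sqrt n\,\mu)$. Conditioning on the deviations from the mean leaves a stack in the standard Gaussian variable $\sqrt n\,\mu$.

**Proof idea.** We shrink the heavy input and output directions of $T$ until none carries more than a fraction $2/r$ of its squared norm. A variational choice of shrinkage keeps the variance at least $\mathcal S_r(T)$. A random restriction then reduces the input dimension to $r$.

By equation 2, the graph of the network lies in a $Q$-parameter union of affine subspaces. Over $\mathbb C$, this union is a variety whose degree has logarithm $O(Q\log(2Dr/Q))$. Volume estimates for complex varieties let us treat it as a mixture of subspaces, at a cost set by that degree. The graph of the shrunken target comes close to any one subspace only with probability exponentially small in $r$. Appendix A gives the complete proof.

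**Corollary 4.2 (Heads across layers).** Present the Gaussian input as one affinely embedded token next to one constant token. Consider $D$ softmax attention layers with $H\ge D$ heads in total, residual connections, at most one LayerNorm per layer and an affine readout. Suppose this network has error $e$ on $f_T$. For $0<\epsilon<1$, single attention layers with $O(\epsilon^{-3}H\log(2D/\epsilon))$ heads of unrestricted dimension have error infimum at most $e/(1-\epsilon)$.

### 4.2 Unrestricted gates gain the logarithm

**Theorem 4.3 (Sharpness in depth).** For each $0<\epsilon<1$ there are constants $C_\epsilon,D_\epsilon$ such that the following holds whenever $D\ge D_\epsilon$ and $D$ divides $k$. Some stack of depth at most $D$, with at most $C_\epsilon k/\log D$ unrestricted gates, approximates $\operatorname{diag}(c)v$ with error at most $\epsilon k$ for $(c,v)\sim\mathcal N(0,I_{2k})$.

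This target has $\mathcal S_r=(k-r)_+$. Theorem 4.1 therefore shows that error $k/4$ costs $\Theta(k)$ gates in one layer and $\Theta(k/\log D)$ gates at these depths.

**Why the construction works.** Each layer rotates every coordinate of a block by the same angle, with a fixed pattern of signs. After $O_\epsilon(D/\log D)$ layers, the accumulated angles can approximate $D$ prescribed phases. The saving is the one found in coin weighing (Erdős & Rényi, 1963).

### 4.3 With affine reads, depth gains nothing

A network has *$Q$ affine reads* if it successively obtains scalars $t_j=w_j^\top x+c_j$ and outputs $A(t)x+b(t)$. Here $w_j,c_j$ are measurable functions of the earlier reads, and $A,b$ are measurable functions of all $Q$ reads.

Examples include MLPs and GLU networks with $Q$ units in total, with any activations and skip connections. Stacks of matrix banks with $Q$ affine–tanh gates also qualify. In each case the state is affine in $x$ once the earlier reads are fixed. A normalization variance or a self-attention score is quadratic and does not count as one affine read.

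**Theorem 4.4 (Exact curves at every depth).** Let $0\le Q<d$. Over networks with $Q$ affine reads, the least Gaussian error for $f_T$ is

$$2\min_{\dim V=d-Q}\ \sum_i\|P_VT_iP_V\|_F^2.\tag{6}$$

For $X$ uniform on the sphere of radius $\varrho$, it is

$$\frac{2\varrho^4}{d(d+2)}\min_{\dim V=d-Q}\ \sum_i\Big\|P_VT_iP_V-\frac{\operatorname{tr}(P_VT_i)}{d-Q}P_V\Big\|_F^2.\tag{7}$$

Both values are also the infima over single banks $b+\big[M_0+\sum_{l\le Q}\tanh(w_l^\top x+c_l)M_l\big]x$.

For $m=1$, these banks form the class studied in Theorems 4.5 and 4.6 of Anonymous (2027). The spectral formulas in those theorems thus remain exact for all deep networks with affine reads.

### 4.4 Beyond quadratic targets

For square-integrable $f:\mathbb R^d\to\mathbb R^m$, put $(T_f)_i=\frac12\mathbb E[f_i(X)(XX^\top-I)]$. This tuple represents the projection of $f$ onto centered quadratics.

**Corollary 4.5 (Quadratic component of a stack).** There is an absolute constant $C$ such that, for $Q,D\ge1$, $0<\epsilon<1$ and integer $r\ge C\epsilon^{-5}Q\log(2D/\epsilon)$, every square-integrable stack $g$ with $Q$ gates and depth $D$ satisfies

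$$\mathcal S_r(T_g)\le\epsilon\,\mathbb E\|g(X)\|^2.$$

Consequently, every square-integrable target $f$ satisfies $\|f-g\|_{L^2}\ge\sqrt{\mathcal S_r(T_f)}-\sqrt\epsilon\,\|f\|_{L^2}$ under Gaussian inputs.

## 5 DISCUSSION AND LIMITATIONS

For quadratic targets under Gaussian inputs, attention weights and matrix-bank coefficients draw on the same budget, and the slice curve measures it. Depth changes that budget by at most a logarithmic factor, although it can enlarge the span of the available matrices exponentially.

The slice curve vanishes at $r=\min\{d,m\}$, because that many gates represent any quadratic map. Theorem 4.1 therefore gives no depth separation for Transformers whose FFNs are already as wide as their inputs. The one-layer replacement may need dense matrices, and we make no claim about training. We have not optimized the powers of $\epsilon$.

Theorem 4.3 uses gates that search for their angles. Whether gates computed by softmax and LayerNorm can gain the factor $\log D$ remains open.

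## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified, and no experiments were run.

## SUPPLEMENTARY MATERIAL: OVERVIEW

Appendix A proves Theorem 4.1. Appendix B proves the remaining results in the order stated. The symbols $C,C_1,C_2$ denote absolute constants.

## A PROOF OF THEOREM 4.1 (DEPTH COLLAPSE)

### A.1 Relaxed error and contractions

Allow the best gate values to be chosen separately for each input:

$$\mathcal F_{Q,D}(T)=\inf_{A,b}\ \mathbb E\inf_{\alpha\in\mathbb R^Q}\|f_T(X)-A(\alpha)X-b(\alpha)\|^2.$$

Here $A,b$ range over polynomial maps of degree at most $D$. The inner infimum can be taken over rational $\alpha$, so it is measurable. By the triangle inequality, $\mathcal F_{Q,D}$ is continuous in $T$. Equation 2 gives $\mathcal F_{Q,D}\le\mathcal E_{Q,D}$.

The two *marginals* of $T$ are

$$\rho_{\rm in}(T)=\sum_iT_i^2,\qquad \rho_{\rm out}(T)=\big(\operatorname{tr}T_iT_j\big)_{i,j\le m}.$$

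Both are positive semidefinite with trace $\|T\|^2$.

**Lemma A.1 (Contraction and deletion).**

(a) If $0\preceq B\preceq I$ and $0\preceq\Gamma\preceq I$, then $\mathcal F_{Q,D}((\Gamma,B)\cdot T)\le\mathcal F_{Q,D}(T)$.

(b) For $T'=(P_U,P_V)\cdot T$, we have $\rho_{\rm in}(T')\preceq P_V\rho_{\rm in}(T)P_V$, $\rho_{\rm out}(T')\preceq P_U\rho_{\rm out}(T)P_U$, and

$$\|T\|^2-\|T'\|^2\le2\operatorname{tr}\big(P_{V^\perp}\rho_{\rm in}(T)\big)+\operatorname{tr}\big(P_{U^\perp}\rho_{\rm out}(T)\big).\tag{A.1}$$

*Proof.* For (a), write $X=BX_1+(I-B^2)^{1/2}X_2$ with independent standard Gaussians. Multiplying the residual by $\Gamma$ cannot increase its norm. For fixed $X_2$, the result is $\Gamma f_T(BX_1)$ minus an affine function of $X_1$ whose coefficients have degree at most $D$ in $\alpha$. Average over $X_2$.

For (b), the numbers $v^\top\rho_{\rm in}v=\sum_i\|T_iv\|^2$ and $u^\top\rho_{\rm out}u=\|\sum_iu_iT_i\|_F^2$ are squared norms of slices. Projecting the other two indices can only reduce them. In orthonormal bases adapted to $U$ and $V$, each deleted entry has at least one of its three indices in a complement. Summing over these three possibilities gives equation A.1. □

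For $\operatorname{diag}(c)v$, we have $\|T\|^2=k/2$, $\rho_{\rm in}=I/4$ and $\rho_{\rm out}=I/2$. For the full matrix–vector product, $\|T\|^2=k^2/2$, $\rho_{\rm in}\preceq kI/4$ and $\rho_{\rm out}=kI/2$. Equation A.1 gives the lower bounds in the table of Section 3.2, and deleting output coordinates attains them. The target $cv_1$ vanishes on $v_1=0$.

### A.2 Balancing the target

**Lemma A.2 (Scaling).** Let $r\ge1$ and $\mathcal S_r(T)>0$. There are $0\prec B\preceq I$ and $0\prec\Gamma\preceq I$ such that $T'=(\Gamma,B)\cdot T$ satisfies

$$2\|T'\|^2\ge\mathcal S_r(T),\qquad \rho_{\rm in}(T'),\ \rho_{\rm out}(T')\preceq\frac{2\|T'\|^2}{r}I.$$

*Proof.* **Step 1: a penalized minimum.** Put $\tau=\mathcal S_r(T)/r$. Over $0\prec R\preceq I_m$ and $0\prec P\preceq I_d$, minimize

$$\sum_{i,j}R_{ij}\operatorname{tr}(T_iPT_jP)-\tau\log\det R-2\tau\log\det P.$$

The first term equals $\|(R^{1/2},P^{1/2})\cdot T\|^2\ge0$. The objective diverges when either matrix becomes singular, so a minimizer exists. Take $\Gamma=R^{1/2}$ and $B=P^{1/2}$ at a minimizer.

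**Step 2: first-order conditions.** For symmetric $H$, the derivative along $B(I-tH)B$ at $t=0$ is

$$2\operatorname{tr}\big[H(\tau I-\rho_{\rm in}(T'))\big].$$

It is nonnegative whenever the path is feasible for small $t>0$. Every $H\succeq0$ is feasible, so $\rho_{\rm in}(T')\preceq\tau I$. With $V=\ker(I-P)$, the choice $H=-P_{V^\perp}$ is feasible too. Hence

$$\tau\operatorname{codim}V\le\operatorname{tr}\big(P_{V^\perp}\rho_{\rm in}(T')\big)\le\|T'\|^2.$$

Along $\Gamma(I-tH)\Gamma$, the derivative is $\operatorname{tr}[H(\tau I-\rho_{\rm out}(T'))]$. The same argument gives $\rho_{\rm out}(T')\preceq\tau I$ and $\tau\operatorname{codim}U\le\|T'\|^2$ for $U=\ker(I-R)$.

**Step 3: enough variance remains.** Suppose $\operatorname{codim}U+\operatorname{codim}V\le r$. Since $(P_U,P_V)\cdot T=(P_U,P_V)\cdot T'$, we get $\mathcal S_r(T)\le2\|T'\|^2$. Otherwise Step 2 gives $2\|T'\|^2>\tau r=\mathcal S_r(T)$. In both cases $\tau\le2\|T'\|^2/r$. □

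### A.3 Reducing the input dimension

**Lemma A.3 (Random restriction).** Let $G\in\mathbb R^{d\times p}$ have independent standard Gaussian entries, and put $S_i=\big(G^\top T_iG-(\operatorname{tr}T_i)I_p\big)/p$. Then

$$\mathbb E\,\mathcal F_{Q+1,D+2}(S)\le(1+2/p)\,\mathcal F_{Q,D}(T),\qquad \mathbb E\|S\|^2\ge\|T\|^2.$$

Each marginal satisfies $\mathbb E\|\rho(S)\|_F^2\le\|\rho(T)\|_F^2+105\|T\|^4/p$.

*Proof.* **Step 1: transfer the approximation.** Let $Y\sim\mathcal N(0,I_p)$ be independent of $G$, and put $\beta=\|Y\|$ and $X=GY/\beta$. Then $X$ is standard Gaussian and independent of $Y$. With $t=(\operatorname{tr}T_i)_i$,

$$\frac{\beta^2}{p}\big[f_T(X)-A(\alpha)X-b(\alpha)\big]=f_S(Y)-\frac{\beta}{p}A(\alpha)GY-\frac{\beta^2}{p}\big(b(\alpha)-t\big).$$

For fixed $G$, the affine part on the right has degree at most $D+2$ in the $Q+1$ variables $(\alpha,\beta)$. Letting $\beta$ vary freely only reduces the infimum. The first claim follows from $\mathbb E\beta^4/p^2=1+2/p$.

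**Step 2: moments.** The off-diagonal entries of $pS_i$ have variance $\|T_i\|_F^2$, and the diagonal entries have twice that variance. Thus $\mathbb E\|S\|^2=(1+1/p)\|T\|^2$.

For either marginal, $\|\rho(S)\|_F^2$ contracts four copies of $S$ along a pairing $\pi_0$ of their eight input indices. Wick's formula writes its expectation as a sum over at most 105 pairings $\pi$ of the eight factors of $G$. Centering removes every pairing that joins two factors from the same copy.

A remaining pairing contributes $p^{\ell-4}$ times a full contraction of four copies of $T$, where $\ell$ counts the cycles of $\pi\cup\pi_0$. The pairing $\pi_0$ has $\ell=4$ and contributes $\|\rho(T)\|_F^2$. Every other pairing has $\ell\le3$. No copy of $T$ is contracted with itself, so repeated Cauchy–Schwarz bounds each contraction by $\|T\|^4$. □

### A.4 A polynomial family behaves like a mixture of subspaces

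We use three standard facts. In the first two, $W$ is a smooth closed algebraic subvariety of complex Euclidean space, of complex dimension $k$.

1. **Mean value inequality** (Colding & Minicozzi, 2011, Chapter 1). The manifold $W$ is minimal, so smooth convex functions restrict to subharmonic functions on it. For such a function $\varphi\ge0$ and $w_0\in W$, $\int_{W\cap B(w_0,R)}\varphi\ge\varphi(w_0)\pi^kR^{2k}/k!$.
2. **Volume and degree** (Chirka, 1989). We have $\operatorname{vol}(W\cap B(0,R))\le(\deg W)\,\pi^kR^{2k}/k!$.
3. **Bihomogeneous Bézout bound** (Morgan & Sommese, 1987). A system of $p+Q$ equations, of degree at most $D$ in $\alpha\in\mathbb C^Q$ and at most one in $x\in\mathbb C^p$, has at most $\binom{p+Q}{Q}D^Q$ isolated solutions.

Let $A(\alpha)\in\mathbb R^{m\times p}$ and $b(\alpha)\in\mathbb R^m$ have degree at most $D$, and extend them to complex $\alpha$. For $\kappa,\lambda>0$, define

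$$W_\alpha=\{(\kappa\alpha,\ \lambda x,\ A(\alpha)x+b(\alpha)):x\in\mathbb C^p\},\qquad W=\bigcup_{\alpha\in\mathbb C^Q}W_\alpha.$$

**Lemma A.4 (Mixture bound).** For $s>0$ and $0<\delta<1/2$, there is a measure $\nu$ on $\mathbb C^Q$ of mass at most $\binom{p+Q}{Q}(eD/\delta^2)^Q$ such that every $\xi\in\mathbb C^{Q+p+m}$ satisfies

$$e^{-s\operatorname{dist}(\xi,W)^2-3\delta s\|\xi\|^2}\le\int e^{-(1-2\delta)s\operatorname{dist}(\xi,W_\alpha)^2}\,\nu(d\alpha).\tag{A.2}$$

*Proof.* **Step 1: Gaussian area.** The set $W$ is the graph of a polynomial map, so it is smooth and closed, of dimension $k=p+Q$. Intersecting it with $k$ generic affine hyperplanes and applying Fact 3 gives $\deg W\le\binom{p+Q}{Q}D^Q$. Define

$$I_s(\xi)=(s/\pi)^k\int_We^{-s\|w-\xi\|^2}\,d\mathrm{vol}(w).$$

Let $w_0\in W$ be nearest to $\xi$. The integrand equals $e^{-s\|w_0-\xi\|^2}e^{-s\|w-w_0\|^2}\varphi(w)$, where $\varphi(w)=e^{-2s\operatorname{Re}\langle w-w_0,w_0-\xi\rangle}$ is convex and $\varphi(w_0)=1$. Integrating Facts 1 and 2 against $2sRe^{-sR^2}dR$ gives, for every $s>0$,

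$$I_s(\xi)\ge e^{-s\operatorname{dist}(\xi,W)^2},\qquad I_s(0)\le\deg W.\tag{A.3}$$

**Step 2: integrate along each subspace.** In the coordinates $(\alpha,x)$, the volume density is the sum of the squared moduli of the $k\times k$ minors of the complex Jacobian. Only its $Q$ columns for $\alpha$ depend on $x$, and they are affine in $x$.

Parameterize $W_\alpha$ as $c_\alpha+U_\alpha y$, where $c_\alpha$ is its point nearest the origin and $U_\alpha$ is a complex-linear isometry. Both can be chosen continuously in $\alpha$. Then $d\mathrm{vol}=J_\alpha(y)\,dy\,d\alpha$, where $J_\alpha$ is a sum of squared moduli of holomorphic polynomials of degree at most $Q$ in $y$. If $Z$ has density $\pi^{-p}e^{-\|z\|^2}$ on $\mathbb C^p$, then

$$I_s(\xi)=(s/\pi)^Q\int e^{-s\operatorname{dist}(\xi,W_\alpha)^2}\ \mathbb EJ_\alpha\big(U_\alpha^*\xi+Z/\sqrt s\big)\,d\alpha.\tag{A.4}$$

**Step 3: remove the shift.** Write $\|h\|^2=\mathbb E|h(Z)|^2$ for a holomorphic polynomial $h$ of degree at most $Q$. Monomials are orthogonal, with $\|z^\beta\|^2=\beta!$. Hence $\|\partial_1h\|^2\le Q\|h\|^2$, and unitary invariance gives $\|\partial_ah\|\le\sqrt Q\|a\|\|h\|$. Taylor's formula yields

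$$\|h(\cdot+a)\|\le\sum_{j\le Q}\frac{(\sqrt Q\|a\|)^j}{j!}\|h\|\le\delta^{-Q/2}e^{\sqrt{\delta Q}\|a\|}\|h\|.$$

Orthogonality also gives $\|h\|\le\|h(\cdot/\sqrt\delta)\|$. Square these bounds, use $2\sqrt{\delta Q}\|a\|\le Q+\delta\|a\|^2$, and take $a=\sqrt s\,U_\alpha^*\xi$. We obtain

$$\mathbb EJ_\alpha\big(U_\alpha^*\xi+Z/\sqrt s\big)\le(e/\delta)^Qe^{\delta s\|\xi\|^2}\,\mathbb EJ_\alpha\big(Z/\sqrt{\delta s}\big).\tag{A.5}$$

**Step 4: define the mixture.** Set

$$\nu(d\alpha)=(e/\delta)^Q(s/\pi)^Qe^{-\delta s\|c_\alpha\|^2}\,\mathbb EJ_\alpha\big(Z/\sqrt{\delta s}\big)\,d\alpha.$$

By equation A.4, its mass is $(e/\delta^2)^QI_{\delta s}(0)$, which equation A.3 bounds as required. Equations A.3–A.5, together with $\|c_\alpha\|^2\le2\operatorname{dist}(\xi,W_\alpha)^2+2\|\xi\|^2$, give equation A.2. □

### A.5 A balanced quadratic graph avoids each subspace

Let $S$ have input dimension $p$ and both marginals at most $I$. Put $N=\|S\|^2$ and $\bar f=f_S-\mathbb Ef_S$. For $0<\eta<1$ and independent standard Gaussians $X_1,X_2$, define

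$$X=\sqrt{1-\eta^2}\,X_1+\eta X_2,\qquad\lambda=\sqrt2/\eta,\qquad\xi=(0,\lambda X,\bar f(X_1))\in\mathbb R^{Q+p+m}.\tag{A.6}$$

**Lemma A.5 (One subspace).** For every $s>0$ and every complex affine subspace $L\subset\mathbb C^{Q+p+m}$ of dimension $p$,

$$\mathbb Ee^{-s\operatorname{dist}(\xi,L)^2}\le e^{-2s(1-16s)N}.$$

*Proof.* **Step 1: pass to characteristic functions.** The projector normal to $L$ has trace $Q+m$. Let $R$ be the real part of its principal block on the last $p+m$ coordinates. Then $0\preceq R\preceq I$ and $\operatorname{tr}R\ge m$.

For real $y$, the function $\operatorname{dist}((0,y),L)^2$ is a nonnegative quadratic polynomial with quadratic part $y^\top Ry$. It is therefore at least $(y-y_0)^\top R(y-y_0)$ for some $y_0$. With $z=(u,v)\sim\mathcal N(0,R)$ on $\mathbb R^p\times\mathbb R^m$,

$$e^{-s(y-y_0)^\top R(y-y_0)}=\mathbb E_ze^{i\sqrt{2s}\langle z,y-y_0\rangle}.$$

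Substitute $y=(\lambda X,\bar f(X_1))$. Averaging over $X_2$ contributes $e^{-2s\|u\|^2}$. For symmetric $M$ and any vector $\ell$, diagonalization gives $|\mathbb Ee^{i(X_1^\top MX_1+\ell^\top X_1)}|\le\det(I+4M^2)^{-1/4}$. Writing $S_v=\sum_iv_iS_i$, we conclude that

$$\mathbb Ee^{-s\operatorname{dist}(\xi,L)^2}\le\mathbb Ee^{-\Psi},\qquad\Psi=\tfrac14\log\det(I+8sS_v^2)+2s\|u\|^2.$$

**Step 2: bound the mean.** Let $R_u,R_v$ be the diagonal blocks of $R$. Since $\operatorname{tr}R_u\ge\operatorname{tr}(I-R_v)$ and $\rho_{\rm out}\preceq I$,

$$\mathbb E\big[\|S_v\|_F^2+\|u\|^2\big]=\operatorname{tr}(\rho_{\rm out}R_v)+\operatorname{tr}R_u\ge N.$$

Write $S_v=\sum_a\gamma_aY_a$ with independent standard Gaussians $\gamma_a$ and fixed symmetric $Y_a$. Because $R_v\preceq I$, the matrix $\Sigma=\sum_aY_a^2$ satisfies $\Sigma\preceq\rho_{\rm in}\preceq I$. Wick's formula and $\operatorname{tr}(Y_aY_bY_aY_b)\le\operatorname{tr}(Y_a^2Y_b^2)$ give $\mathbb E\operatorname{tr}S_v^4\le3\operatorname{tr}\Sigma^2\le3N$. From $\log(1+t)\ge t-t^2/2$ we get

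$$\mathbb E\Psi\ge2s(1-12s)N.$$

**Step 3: bound the gradient.** Let $h(M)=\frac14\log\det(I+8sM^2)$, and let $t_j$ be the eigenvalues of $8sM^2$. Then

$$\|\nabla h(M)\|_F^2=2s\sum_j\frac{t_j}{(1+t_j)^2}\le2s\sum_j\log(1+t_j)=8s\,h(M).$$

The map $v\mapsto S_v$ is a contraction into the Frobenius norm, since $\rho_{\rm out}\preceq I$. The term $2s\|u\|^2$ satisfies the same gradient inequality with equality. Write $z=R^{1/2}\zeta$ with $\zeta$ standard Gaussian. As a function of $\zeta$, $\Psi$ then satisfies $\|\nabla\Psi\|^2\le8s\Psi$.

**Step 4: apply Herbst's argument.** The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(F^2)\le2\mathbb E\|\nabla F\|^2$ (Gross, 1975). Apply it to $F=e^{-t\Psi/2}$ and put $\Lambda(t)=-\log\mathbb Ee^{-t\Psi}$. This gives $\Lambda-t\Lambda'\le4st^2\Lambda'$. Hence $(1/t+4s)\Lambda(t)$ is nondecreasing, and its limit at zero is $\mathbb E\Psi$. Therefore

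$$\Lambda(1)\ge\frac{\mathbb E\Psi}{1+4s}\ge2s(1-16s)N.\qquad\square$$

### A.6 Completing the proof

**Proposition A.6 (Balanced targets).** Suppose $S$ has input dimension $p$ and both marginals at most $\tau I$, with $\tau>0$. For $0<\theta<1$,

$$\mathcal F_{Q,D}(S)\ge2(1-\theta)\|S\|^2-\frac{C_1\tau Q}{\theta}\log\frac{2D(1+p/Q)}{\theta}.$$

*Proof.* By homogeneity take $\tau=1$. Use the notation of equation A.6, with

$$s=\eta=\theta/32,\qquad\delta=\eta^2Q/(p+Q).$$

Fix $A,b$, and let $\mathcal R=\mathbb E\inf_\alpha\|\bar f(X)-A(\alpha)X-b(\alpha)\|^2$. Centering the target only changes $b$ by a constant, so it suffices to bound $\mathcal R$.

Take expectations in equation A.2. Apply Jensen's inequality on the left, and Lemma A.5 with $(1-2\delta)s$ on the right. Since $\mathbb E\|\xi\|^2=2p/\eta^2+2N$,

$$\mathbb E\operatorname{dist}(\xi,W)^2\ge2(1-5\delta-16s)N-6Q-\frac Qs\log\frac{e^2D(1+p/Q)}{\delta^2}.\tag{A.7}$$

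The right side does not depend on $\kappa$. For real $\alpha$, the point $(\kappa\alpha,\lambda X,A(\alpha)X+b(\alpha))$ lies in $W$, so

$$\operatorname{dist}(\xi,W)^2\le\inf_{\alpha\in\mathbb R^Q}\big\{\kappa^2\|\alpha\|^2+\|\bar f(X_1)-A(\alpha)X-b(\alpha)\|^2\big\}.$$

As $\kappa\downarrow0$, this infimum decreases to the unpenalized one. It is dominated by the integrable value at $\alpha=0$, so its expectation converges too.

Next, $\mathbb E\|\bar f(X)-\bar f(X_1)\|^2=4\eta^2N$. The inequality $\|a+a'\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|a'\|^2$ now shows that the right side of equation A.7 is at most $(1+\eta)\mathcal R+8\eta N$. Finally, $5\delta+16s+4\eta\le25\eta$ and $(1-25\eta)/(1+\eta)\ge1-\theta$. Substituting the values of $s$ and $\delta$ proves the claim. □

*Proof of Theorem 4.1.* The second inequality in equation 5 follows from equation 4. For the first, assume $\mathcal S_r(T)>0$ and take $T'$ from Lemma A.2. By Lemma A.1(a), it suffices to prove $\mathcal F_{Q,D}(T')\ge2(1-\epsilon)\|T'\|^2$. Rescale so that $\|T'\|=1$. Each marginal then has squared Frobenius norm at most $2/r$.

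Apply Lemma A.3 to $T'$ with $p=r$. The quantity $\phi(S)=2\|\rho_{\rm in}(S)\|_F^2+\|\rho_{\rm out}(S)\|_F^2$ satisfies $\mathbb E\phi(S)\le321/r$. Put $\theta=\epsilon/4$ and $\tau=321/(\theta r)$.

Delete from $S$ the eigenspaces of both marginals with eigenvalues above $\tau$. By Lemma A.1(b), the remainder has marginals at most $\tau I$ and squared norm at least $\|S\|^2-\phi(S)/\tau$. By Lemma A.1(a), its relaxed error is at most that of $S$. Apply Proposition A.6 to the remainder with $Q+1$ and $D+2$, and average over $S$:

$$(1+2/r)\,\mathcal F_{Q,D}(T')\ge2(1-\theta)^2-\frac{C_2Q}{\theta^2r}\log\frac{2Dr}{\theta Q}.$$

When $r/Q\ge C\epsilon^{-3}\log(2D/\epsilon)$ with $C$ large enough, the subtracted term is at most $2\theta$, and $2/r\le\theta$. Hence $\mathcal F_{Q,D}(T')\ge2(1-3\theta)/(1+\theta)\ge2(1-\epsilon)$. □

## B PROOFS OF THE REMAINING RESULTS

### B.1 Proof of Corollary 4.2 (heads across layers)

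*Proof.* The network is a stack of depth at most $2D$ with at most $4H+2D\le6H$ gates. Theorem 4.1 and equation 4 give a map $F_0(x)+\sum_{l\le r}\gamma_l(x)F_l(x)$ with error at most $e/(1-\epsilon)$. Here $r$ has the stated order, the $F_l$ are affine, and the $\gamma_l$ are polynomials of degree at most two.

Use the data token $(x,1,0_m)$ and the constant token $0$, and read the last $m$ coordinates of the data token. Give head $l$ the self-score $t\gamma_l(x)$ and the value $4F_l(x)/t$. Its score and value on the constant token are zero. It therefore outputs $(4/t)\,\mathrm{sigmoid}(t\gamma_l(x))F_l(x)$.

One more head, with zero scores, supplies the affine map $F_0-(2/t)\sum_lF_l$. As $t\to0$, the coefficient $(4/t)(\mathrm{sigmoid}(t\gamma_l)-\frac12)$ tends to $\gamma_l$, and its magnitude is at most $|\gamma_l|$. Dominated convergence gives convergence in $L^2$. □

### B.2 Proof of Theorem 4.3 (sharpness in depth)

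*Proof.* Split the coordinates into $k/D$ blocks of size $D$, processed in parallel with separate gates. We describe one block. Choose $R>0$ with $\mathbb E(|c_1|-R)_+^2\le\epsilon/4$ and an integer $M\ge16R^2/\epsilon$. Put $n=\lceil5D\log(2M+1)/\log D\rceil$.

**Step 1: choose the signs.** For large $D$, there is $\sigma\in\{\pm1\}^{D\times n}$ with $z^\top\sigma\ne0$ for every nonzero $z\in\mathbb Z^D$ satisfying $\|z\|_\infty\le M$. To see this, draw $\sigma$ uniformly. If $z$ has $j$ nonzero entries, one column is orthogonal to $z$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le\min\{1/2,j^{-1/2}\}$ (Erdős, 1945). Splitting at $j=\sqrt D$ bounds the failure probability by

$$(2MD+1)^{\sqrt D}\,2^{-n}+(2M+1)^DD^{-n/4},$$

which tends to zero as $D\to\infty$.

**Step 2: approximate any phases.** We use the Fejér-kernel argument of Bohr & Jessen (1932). Let

$$K(u)=\prod_{a=1}^D\ \sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{iju_a}\ \ge0.$$

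Fix $\phi\in\mathbb R^D$, draw $\theta$ uniformly from $[0,2\pi]^n$, and put $u=\sigma\theta-\phi$. By Step 1, $\mathbb Ee^{i\langle z,u\rangle}=0$ for all nonzero integer $z$ with $\|z\|_\infty\le M$. Hence $\mathbb EK(u)=1$ and $\mathbb E[K(u)(1-\cos u_a)]=1/M$.

Some $\theta$ therefore has $\sum_a(1-\cos u_a)\le D/M$, and some rational $\theta$ has this sum at most $2D/M$. Choose the first such rational point in a fixed enumeration, which is measurable in $\phi$. Then

$$\sum_a\big(\cos(\sigma\theta)_a-\cos\phi_a\big)^2\le\sum_a|e^{iu_a}-1|^2\le4D/M.$$

**Step 3: build the stack.** Choose $\phi_a\in[0,\pi]$ so that $R\cos\phi_a$ is $c_a$ clipped to $[-R,R]$. Start from $v\in\mathbb C^D\cong\mathbb R^{2D}$. Layer $t$ applies

$$z\mapsto(\cos\theta_t)\,z+(\sin\theta_t)\,i\operatorname{diag}(\sigma_{\cdot t})\,z,$$

which uses two gates. The last layer also takes $R$ times the real part, producing $R\cos((\sigma\theta)_a)v_a$ in coordinate $a$.

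The gates depend only on $c$, so the block error is at most $8R^2D/M+\epsilon D/2\le\epsilon D$. For large $D$ we have $n\le D$, and the total gate count is $2nk/D\le C_\epsilon k/\log D$. □

### B.3 Proof of Theorem 4.4 (exact curves at every depth)

*Proof.* **Step 1: orthonormalize the reads.** Let $e_j$ be the normalized component of $w_j$ orthogonal to $e_1,\dots,e_{j-1}$. If that component vanishes, choose a unit vector orthogonal to them by a fixed measurable rule. Put $y_j=e_j^\top X$. Then $e_j$ is determined by $y_1,\dots,y_{j-1}$, and the original reads are determined by $y=(y_1,\dots,y_Q)$.

Let $V=\{e_1,\dots,e_Q\}^\perp$ and $k=d-Q$. By induction on $j$ and rotational invariance, $y$ has the law of the first $Q$ coordinates of $X$. The same induction gives the law of $P_VX$ given $y$. It is standard Gaussian on $V$ in the Gaussian case. In the spherical case it is uniform on the sphere in $V$ of radius $\varrho_y=(\varrho^2-\|y\|^2)^{1/2}$.

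**Step 2: bound the conditional error.** Given $y$, the residual is $f_T(P_VX)$ plus an affine function of $P_VX$. Centered Gaussian quadratics are orthogonal to affine functions. The conditional error is thus at least $2\sum_i\|P_VT_iP_V\|_F^2$, which proves the lower bound in equation 6.

On the sphere in $V$, a quadratic form with traceless matrix $M$ is orthogonal to affine functions and has second moment $2\varrho_y^4\|M\|_F^2/(k(k+2))$. Apply this to the traceless parts of the $T_i$ restricted to $V$, and bound their total squared norm below by its minimum over $V$. Averaging with $\mathbb E\varrho_y^4=\varrho^4k(k+2)/(d(d+2))$ proves the lower bound in equation 7.

**Step 3: attain the bounds.** Use equation 4 with $U=\mathbb R^m$ and a minimizing $V$. In the Gaussian case, replace its first term by its mean. On the sphere, $\|P_Vx\|^2=\varrho^2-\sum_l(w_l^\top x)^2$, so the same gates also represent the trace part of that term exactly. Only the traceless part remains as error.

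Finally, replace each gate $w_l^\top x$ by $t^{-1}\tanh(tw_l^\top x)$. Dominated convergence as $t\to0$ gives the claim for tanh banks. □

### B.4 Proof of Corollary 4.5 (quadratic component of a stack)

*Proof.* The case $g=0$ is immediate for the first claim. Otherwise rescale so that $\mathbb E\|g\|^2=1$, which gives $\|T_g\|^2\le1/2$. Delete the eigenspaces of both marginals of $T_g$ with eigenvalues above $1/r$. Each deleted space has dimension at most $r/2$. The remainder $T'$ has marginals at most $I/r$, and $v=2\|T'\|^2\ge\mathcal S_r(T_g)$.

Suppose $v>\epsilon$, and put $r'=\lfloor\epsilon^2r/12\rfloor$. Equation A.1 gives

$$\mathcal S_{r'}(T')\ge v-4r'/r\ge(1-\epsilon/3)v.$$

For $C$ large enough, Theorem 4.1 applies with $\epsilon/3$ and $r'$. It yields $\mathcal E_{Q,D}(T')\ge(1-\epsilon/3)^2v>(1-\epsilon)v$.

On the other hand, $\mathbb E\langle g,f_{T'}-\mathbb Ef_{T'}\rangle=2\langle T_g,T'\rangle=v$. The stack $vg+\mathbb Ef_{T'}$ therefore has error $v-v^2<(1-\epsilon)v$ on $f_{T'}$. This contradiction proves the first claim.

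For the second, replace $g$ by its scalar multiple nearest to $f$. This does not increase the error and ensures $\|g\|_{L^2}\le\|f\|_{L^2}$. Since $\sqrt{\mathcal S_r}$ is the distance to a fixed set in the norm $\sqrt2\,\|\cdot\|$,

$$\|f-g\|_{L^2}\ge\sqrt2\,\|T_f-T_g\|\ge\sqrt{\mathcal S_r(T_f)}-\sqrt{\mathcal S_r(T_g)}\ge\sqrt{\mathcal S_r(T_f)}-\sqrt\epsilon\,\|f\|_{L^2}.\qquad\square$$
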